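# Iterated Dominance with Limited Memory: A Threshold at Four Payoffs

Claude

*Autonomous unpublished manuscript*

JEL: C7, D8

**Abstract**

This paper determines when the limited-memory players of Huck and Sarin learn the equilibrium of generic games solvable by iterated pure-strategy dominance. The equilibrium is stochastically stable under all monotonic evaluation rules. For equilibria satisfying a regularity condition that holds in almost all games, we characterize the rules under which it is always the only stable outcome. Such rules exist if and only if players remember at least four payoffs per strategy. Under all other rules, including the average, the minimum and the maximum, uniform memory errors can make the long-run frequency of the equilibrium arbitrarily small. Selecting, in addition, the optimum of all generic $n$-player common interest games takes exactly $n+2$ payoffs per strategy.

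## 1 Introduction

Iterated dominance is usually justified by what players know about each other. Huck and Sarin (1999) ask whether it can also emerge among players who know almost nothing. Their players remember the last $H$ payoffs from each strategy, evaluate these by a monotonic rule, and choose a strategy with the highest evaluation. Occasionally a remembered payoff mutates. A profile that is played with positive long-run frequency as mutations become rare is called a stable limited memory equilibrium (SLME).

Huck and Sarin show that the equilibrium is an SLME under every rule if the game is solvable by iterated *uniform* dominance. They obtain the same conclusion for all dominance solvable games under the minimum rule. They point out that they cannot prove uniqueness.[^1] They also show that the maximum rule makes the optimum of an $n$-player common interest game the unique SLME if $H>n$. We determine how far these three results can be improved. Games are generic throughout.

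We first show that existence needs neither restriction. In every game, and under all monotonic rules, some SLME survives iterated strict dominance by pure strategies.

Our main result concerns uniqueness. Two integers describe a rule. Its *trial length* is the longest time for which one mutation can make a player use an inferior strategy. Its *patience* is the shortest run of bad payoffs that can lower her evaluation of a strategy that had been paying a constant amount. If each player's trial length is below every other player's patience, the equilibrium of a dominance solvable game is the unique SLME, provided it is regular. Otherwise, with uniform mutations, a regular equilibrium can have arbitrarily small long-run frequency, even when three rounds of uniform dominance solve the game. Regularity excludes knife-edge ties and discontinuities.

The condition fails whenever $H\le3$. It also fails, for every $H$, if players average payoffs or disregard their order. It holds if $H=4$ and players take the maximum of the first, second and fourth most recent payoffs. We further show that no rule improves on the bound $H>n$ for common interest games, and that solving both classes of games takes exactly $H=n+2$. Two examples then show that no rule extends the results to dominance by mixed strategies, or removes dominated strategies in all games.

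The memory model originates in Sarin (2000), and uniform dominance was studied by Friedman and Shenker (1998). Milgrom and Roberts (1991) and Nisan and Zerah (2026) identify broad classes of learners who eliminate iteratively dominated strategies. Our players may use a dominated strategy with positive frequency forever, so a different argument is needed. Hart and Mas-Colell (2006) and Jaggard et al. (2014) find exact recall thresholds for reaching Nash equilibrium. Their players observe actions and know their own payoff functions.

Young (2009) obtains equilibrium play from payoff observations alone, using players who experiment and have moods. His "watchful" players wait before reacting to a loss, and the same idea underlies our sufficient condition. Here, however, one monotonic function governs both waiting and experimenting. Making a player more patient tends to lengthen her own trials, and this conflict produces the memory threshold.

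Section 2 sets out the model and Section 3 collects tools. Section 4 treats iterated dominance, and Section 5 derives the memory thresholds. Section 6 gives the two examples. Section 7 concludes.

[^1]: See their Propositions 6 and 7 and the text between them. For the minimum rule, non-uniqueness already follows from their result that maxmin play is an SLME. The common interest result is their Proposition 3. All comparisons are with the 1999 working paper.

## 2 The Model

There are $n\ge2$ players with finite strategy sets $S^i$ and payoff functions $u^i$ on $S=\times_iS^i$. All games are *generic*: each $u^i$ is one-to-one. Let $U^i(a)$ be the set of payoffs that strategy $a$ can give player $i$.

A state assigns to each strategy $a$ of each player $i$ a memory $x\in U^i(a)^H$, where $x_1$ is the most recent entry. When $a$ is played and pays $y$, its memory becomes
$$\sigma_yx=(y,x_1,\dots,x_{H-1}).$$
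The memories of unused strategies are not updated.

Player $i$ has a *monotonic* rule $f^i:\mathbb R^H\to\mathbb R$. It is nondecreasing in each entry and increases strictly when all entries do. Thus $\varphi^i(c)=f^i(c,\dots,c)$ is strictly increasing. Each period she chooses a strategy whose memory has the highest evaluation. Ties are broken independently across players, with positive probabilities that depend only on the set of tied strategies.

After memories are updated, each entry mutates independently with probability $\varepsilon$. It is replaced by another payoff of the same strategy, if there is one, drawn uniformly.[^2] The process has a unique stationary distribution $\mu^\varepsilon$. This is a bounded rational function of $\varepsilon$, so it has a limit $\mu^*$ as $\varepsilon\to0$.

A *rest state* with profile $s$ is a state in which, for every $i$, the unique best strategy is $s^i$ and its memory is constant at $u^i(s)$. The *frequency* of $s$ is the weight that $\mu^*$ gives to the rest states with profile $s$.

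**Definition 1** *A profile is an SLME if its frequency is positive. The players* learn *a profile if it is the unique SLME.*

A strategy is *dominated* if another pure strategy pays strictly more against every profile of the opponents. It is *uniformly dominated* if its highest payoff is below the lowest payoff of another strategy. A game is (uniformly) dominance solvable if iterated elimination of such strategies leaves one profile. That profile is the unique Nash equilibrium.

**Definition 2** *An equilibrium $s$ is* regular *if, for every $i$, the function $\varphi^i$ is continuous at $u^i(s)$ and no memory of a strategy other than $s^i$ is evaluated at exactly $\varphi^i(u^i(s))$.*

Given the rules and the other payoffs, this excludes countably many values of $u^i(s)$. Hence almost all games have only regular equilibria. If each rule always returns one of the remembered payoffs, as the minimum and maximum do, every equilibrium of every generic game is regular.

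[^2]: Uniformity is used only for the frequency estimate in Proposition 2(b). Elsewhere it suffices that every replacement has a fixed positive probability.

## 3 Stable LME

We say that play has *inertia* if each player keeps her current strategy whenever it is among her best. Play with inertia has positive probability over any finite horizon. The first lemma is Proposition 2 of Huck and Sarin. We include a short proof.

**Lemma 1** *Without mutations, play reaches a rest state with probability one.*

**Proof.** It suffices to find a path to a rest state from each state. Let $V$ be the sum of the evaluations of all strategies not currently in use, and play with inertia. Each forced switch lowers $V$, which is otherwise constant.

If no switch is forced for $H$ periods, the memories in use are constant. Then either the state is at rest, or some player $i$ who earns $c$ has another strategy evaluated at $\varphi^i(c)$. In the latter case let her switch to it voluntarily, which leaves $V$ unchanged. Her best unused strategy is now evaluated at $\varphi^i(c)$, and her new strategy never pays $c$. So her next switch, if any, is forced. Since $V$ takes finitely many values, the path has finitely many switches and ends at rest. ∎

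Let $K$ be the following chain on rest states: choose an entry uniformly, mutate it, and let play come to rest. Write $m\rightsquigarrow m'$ if $K$ can move from $m$ to $m'$ in zero or more steps. The next lemma contains standard arguments; see Nöldeke and Samuelson (1993) and Fudenberg and Imhof (2006) for (a), and Ellison (2000) for (b).

**Lemma 2** *(a) The distribution $\mu^*$ is concentrated on rest states and is stationary for $K$. Its support is therefore a union of closed communicating classes of $K$.*

*(b) Let $A$ be a set of rest states such that every path from $A$ to a rest state outside $A$ has at least $k$ mutations. If $A$ can be reached from a rest state $m\notin A$ with at most $l$ mutations, then*
$$\mu^\varepsilon(m)=O\big(\varepsilon^{k-l}\mu^\varepsilon(A)\big).$$
*In particular, $m\rightsquigarrow m'$ implies $\mu^\varepsilon(m)=O(\mu^\varepsilon(m'))$.*

**Proof.** A rest state is left with probability $O(\varepsilon)$. By Lemma 1, play then returns to rest in bounded expected time, and each further mutation before it does so has conditional probability $O(\varepsilon)$. So the states not at rest have weight $O(\varepsilon)$.

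Observe the process only at rest states. The observed chain has as its stationary distribution $\mu^\varepsilon$ conditioned on these states. Its transition matrix is $I+\kappa\varepsilon(K-I)+O(\varepsilon^2)$, where $\kappa$ is the number of entries. Dividing the stationarity equation by $\varepsilon$ and taking limits gives (a).

In the stationary observed chain, moves into $A$ are as frequent as moves out of it, which have frequency $O(\varepsilon^k\mu^\varepsilon(A))$. From $m$ the chain enters $A$ within a bounded number of steps with probability at least a constant times $\varepsilon^l$. This gives (b). For the last statement, apply (b) to each step, with $A$ a singleton and $k=l=1$. ∎

We shall use two operations on an unused strategy $b$ of player $i$ in a rest state. Both consist of single mutations that pass only through rest states.

- To *erase* $b$, lower its entries one at a time to $\min U^i(b)$.
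- Suppose $i$ earns $c$, the memory of $b$ is constant at $\ell$ (so $\ell<c$), and $y>c$ is a payoff of $b$. To *prime $b$ with $y$*, change its entries $1,2,\dots$ to $y$ in this order, stopping just before its evaluation reaches $\varphi^i(c)$.

After priming, one more mutation *starts a trial* of $b$. The memory is then $x=(y,\dots,y,\ell,\dots,\ell)$ with $f^i(x)\ge\varphi^i(c)$, and we let $i$ choose $b$. Since $\sigma_yx\ge x$, strategy $b$ remains among her best for as long as it pays at least $y$. Trials are always followed with inertia.

## 4 Iterated Dominance

We begin with existence.

**Proposition 1** *In every generic game, for all monotonic rules and all $H$, some SLME survives the iterated elimination of dominated strategies. In particular, the equilibrium of a dominance solvable game is an SLME.*

**Proof.** For a product set $X\subseteq S$, let $z^j_X$ and $v^j_X$ be player $j$'s pure maxmin strategy and maxmin payoff in the game restricted to $X$. Call a state *confined to $X$* if, for every $j$,

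1. all entries in the memory of $z^j_X$ are at least $v^j_X$, and
2. all strategies outside $X^j$ are evaluated below $\varphi^j(v^j_X)$.

From such a state, play without mutations stays in $X$ and the state stays confined. Every state is confined to $S$.

Suppose $a\in X^i$ is dominated within $X$ by $b\in X^i$, and let $Y$ be $X$ with $a$ removed. Note that $a\ne z^i_X$. We show that $K$ can move from any rest state confined to $X$ to one confined to $Y$.

*Step 1: player $i$ stops using $a$.* Call an opponent $j$ *parked* if all her strategies other than $z^j_X$ are evaluated below $\varphi^j(v^j_X)$. A parked player always chooses $z^j_X$, and she remains parked throughout this step.

Suppose the current profile $s$ has $s^i=a$. For every player $j$, erase all unused strategies other than $z^j_X$. If $z^j_X$ is unused, lower its memory to the constant $v^j_X$. Then prime $b$ with $y=u^i(b,s^{-i})>u^i(s)$ and start a trial. All of this preserves confinement. Player $i$ keeps $b$ as long as her opponents keep $s^{-i}$.

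If no opponent is ever forced to switch, the state after $H$ periods is a rest state with profile $(b,s^{-i})$. Indeed, $i$ then strictly prefers $b$. An opponent using $z^j_X$ is parked. Any other opponent earns at least $v^j_X$, and by genericity strictly more.

Otherwise some opponent $j$ is forced to switch. Then $s^j\neq z^j_X$, and the evaluation of $s^j$ has fallen below $\varphi^j(v^j_X)$. So $j$ has become parked. Let play come to rest, and repeat the step if $i$ is again using $a$. This case can occur at most $n-1$ times.

*Step 2: confinement to $Y$.* Erase $a$. Its evaluation is now below $\varphi^i(v^i_X)$, so play stays in $Y$. Choose any entry of any $z^j_Y$ that is below $v^j_Y$, raise it to $v^j_Y$, and let play come to rest. This preserves confinement to $X$ and leaves $a$ erased. Play in $Y$ creates no new entries of this kind, so after finitely many repetitions none remain. Since $v^j_Y\ge v^j_X$ for all $j$, the state is now confined to $Y$.

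By induction, from every rest state $K$ can reach a rest state confined to the set of surviving profiles. Lemma 2(a) completes the proof. ∎

Uniqueness depends on whether a single mutation can upset the equilibrium. A player who is led to try an inferior strategy eventually abandons it, but in the meantime she may have driven an opponent away. The next definition measures the two durations involved.

**Definition 3** *Let $f$ be a monotonic rule and $\varphi(c)=f(c,\dots,c)$.*

*(a) The* trial length *$E(f)$ is the largest $e$ for which there are a continuity point $c$ of $\varphi$, a number $y<c$, and vectors $x',x$ differing in one entry, such that*
$$f(x')<\varphi(c)<f(\sigma_y^tx)\qquad\text{for }t=0,\dots,e-1.\tag{1}$$

*(b) A set $J\subseteq\{1,\dots,H\}$ is* critical *if, for some continuity point $d$ of $\varphi$ and some $w<d$, the vector with $w$ on $J$ and $d$ elsewhere is evaluated below $\varphi(d)$. The* patience *$T(f)$ is the smallest size of a critical set of consecutive positions.*

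Both numbers lie between $1$ and $H$. To see that $E\geq1$, take $w<d$ and a continuity point $c$ between them with $\varphi(c)\notin f(\{w,d\}^H)$, and raise the entries of $(w,\dots,w)$ to $d$ one at a time. Write $E^i=E(f^i)$ and $T^i=T(f^i)$, and consider the condition
$$E^i<T^j\qquad\text{for all }i\ne j.\tag{2}$$

**Proposition 2** *Fix $n$, $H$ and the players' monotonic rules.*

*(a) If (2) holds, the players learn the equilibrium of every generic dominance solvable game in which it is regular.*

*(b) If (2) fails, then for every $\delta>0$ there is a generic game, solvable by three rounds of uniform dominance, whose equilibrium is regular and has frequency below $\delta$.*

**Proof.** (a) Let $A$ be the set of rest states with the equilibrium profile $s$. By the proof of Proposition 1, $K$ can reach $A$ from every rest state. By Lemma 2(a), it suffices to show that $K$ cannot leave $A$.

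Suppose the mutation hits a strategy in use. Condition (2) gives $T^j\ge2$ for every $j$. So the altered entry never lowers the evaluation as it passes through the memory, and play remains at $s$.

Suppose instead that it changes the memory of an unused strategy $a$ of player $i$ from $x'$ to $x$. Put $c=u^i(s)$ and $y=u^i(a,s^{-i})<c$. We have $f^i(x')<\varphi^i(c)$, and regularity rules out ties between $a$ and $s^i$. Provided her opponents stay, $i$ therefore plays $a$ for at most $E^i$ consecutive periods and then returns to $s^i$ for good.

At every date, each opponent $j$ thus remembers $u^j(s)$ from $s^j$, except on an interval of at most $E^i<T^j$ positions. Her evaluation of $s^j$ never falls below $\varphi^j(u^j(s))$, so she does stay. Play comes to rest in $A$.

(b) Relabel the players so that $E^1\ge T^2$, and give any other players a single strategy and arbitrary distinct payoffs. Take $c,y,x',x$ satisfying (1) for player 1 with $e=T^2$. Take a critical interval $J$ of length $T^2$ for player 2, with its numbers $w<d$. By continuity at $d$, we can choose $d'\in(w,d)$ such that
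$$\text{no vector in }\{w,d\}^H\text{ is evaluated by }f^2\text{ in }[\varphi^2(d'),\varphi^2(d)).\tag{3}$$

*The game.* Let $p_1,\dots,p_L$ be the distinct entries of $x'$ and $x$ other than $y$, so $L\le H+1$. Take $y'$ below $y$ and all $p_l$. Player 1 has strategies $a^*,a,r_1,\dots,r_N$, and player 2 has $b^*,b,k_1,\dots,k_L$. The payoffs are as follows, with all unspecified numbers chosen to be distinct.

- Strategy $a$ pays $y$ against $b^*$, $y'$ against $b$, and $p_l$ against $k_l$.
- Strategy $a^*$ pays $c$ against $b^*$, and otherwise more than $c$ and all $p_l$.
- Strategy $b^*$ pays $d$ against $a^*$, $w$ against $a$, and less than $w$ against each $r_h$.
- Strategy $b$ always pays a number in $(d',d)$.
- The $r_h$ pay less than $y'$. The $k_l$ pay less than every payoff of $b^*$.

The inequalities (1) survive small changes in $c$. So we may assume that $c$ is a continuity point and that no memory of $a$ is evaluated at $\varphi^1(c)$. Uniform dominance removes first the $r_h$ and $k_l$, then $a$, and then $b$. The game is generic and its equilibrium $(a^*,b^*)$ is regular.

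The $r_h$ and $k_l$ are never played. Hence the $4H$ entries of $a^*,a,b^*,b$ form a Markov chain of their own. We consider only these entries, and only the steps of $K$ that hit one of them. The marginal of $\mu^*$ is stationary for this chain.

Let $A$ be the set of rest states with profile $(a^*,b^*)$. Let $B$ be the set of rest states in which $d$ does not occur in the memory of $b^*$. These sets are disjoint.

*Leaving $B$ is rare.* While its memory contains no $d$, strategy $b^*$ is evaluated below $b$ and is not played. So $B$ is left only if a mutation writes $d$. Since $b^*$ has $N+2$ payoffs, this has probability at most $1/(N+1)$ per step.

*Reaching $B$ from $A$ is not rare.* First change the memory of $a$ to $x'$, making all downward changes before the upward ones. Each intermediate memory is bounded above either by the initial one or by $x'$, so the state stays in $A$. Then change $x'$ to $x$.

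Player 2 must now leave $b^*$. If she never did, player 1 would play $a$ for at least $T^2$ consecutive periods, and the resulting entries $w$ would at some date fill $J$. By (3), $b^*$ would then be evaluated below $\varphi^2(d')$, and so below $b$, a contradiction.

When she first leaves $b^*$, its memory lies in $\{w,d\}^H$ and is evaluated below $\varphi^2(d)$. By (3) she does not return. Once play is at rest, mutate the remaining entries $d$ of $b^*$ one at a time.

This reaches $B$ in at most $2H+1$ steps. Each has probability at least $q=1/(4H(H+2))$. In stationarity, moves into $B$ are as frequent as moves out of it. Therefore
$$\mu^*(A)\,q^{2H+1}\le\frac{2H+1}{N+1},$$
and $\mu^*(A)<\delta$ for large $N$. ∎

For any given rules, the infimum of the equilibrium's frequency over dominance solvable games with a regular equilibrium is thus either one or zero. Restricting attention to uniformly dominance solvable games does not change which case applies.

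## 5 Memory Size

We now ask which rules satisfy (2). A rule is *symmetric* if it does not depend on the order of the entries.

**Proposition 3** *(a) Condition (2) fails if $H\le3$. For every $H$, it fails if two players use symmetric rules, or if one player's rule is strictly increasing in some entry.*

*(b) Condition (2) holds if $H\ge4$ and all players use the rule*
$$g(x)=\max_{h\ne H-1}x_h .$$

**Proof.** (a) A rule that is strictly increasing in some entry has $T=1$, which violates (2). For the other cases we show that $E(f)\ge T(f)$ whenever $f$ is symmetric or $H\le3$. If two players used such rules, (2) would give $E^1<T^2\le E^2<T^1\le E^1$.

Choose continuity points $w<c<d$ with $\varphi(c)\notin f(\{w,d\}^H)$. Write $0$ for $w$, $1$ for $d$, and $\sigma$ for $\sigma_w$. Call a binary word *high* if its evaluation exceeds $\varphi(c)$, and *low* otherwise. Two words are *neighbors* if they differ in one position. We use two facts:

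- The zeros of a low word form a critical set.
- If $x$ has a low neighbor and $x,\sigma x,\dots,\sigma^{e-1}x$ are high, then $E\ge e$.

Suppose $f$ is symmetric. For some $k\ge1$, the high words are those with at least $k$ ones. The word $1^k0^{H-k}$ stays high for $H-k$ shifts, and its neighbor $1^{k-1}0^{H-k+1}$ is low. Hence $E\ge H-k+1\ge T$.

Next, for any rule, $T\ge2$ implies $E\ge2$. Since $01^{H-1}$ is high, there is a least $k\ge1$ for which $01^k0^{H-1-k}$ is high. Put $p=1^k0^{H-k}$. Then $\sigma p$ is high, and the neighbor $01^{k-1}0^{H-k}$ of $p$ is low. If $p$ is high, take $x=p$. Otherwise raise the zeros of $p$ one at a time, and let $x$ be the first high word obtained. In both cases $x$ has a low neighbor, and $x$ and $\sigma x$ are high.

Since $E\geq 1$ always holds, only the case $H=T=3$ remains. Here $100$ and $001$ are high, and hence so are $110$ and $011$. If $010$ is high, the sequence $100,010,001$ gives $E=3$. If $010$ is low, the sequence $110,011,001$ does.

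(b) Every critical set of $g$ contains positions $1$ and $H$, so $T(g)=H$. Suppose (1) held with $e=H$. The only entry of $x$ left after $H-1$ shifts is $x_1$, so $x_1>c$. Since $g(x')<c$, the mutated entry is the first one. The only other entry of $x$ that can exceed $c$ is then $x_{H-1}$.

After $H-2\ge2$ shifts, $x_{H-1}$ has dropped out and $x_1$ occupies the ignored position. So $g(\sigma_y^{H-2}x)<c$, a contradiction. Hence $E(g)<T(g)$. ∎

The maximum rule is as patient as a rule can be, but its trials last equally long. Ignoring one position shortens the trials and leaves patience unchanged.

With longer memories, a bias toward recent payoffs has the same effect. Give position $h$ the weight $\rho^{h-1}$, and let $\theta$ be half the total weight. The *weighted median* is the largest remembered payoff $z$ such that the entries at least $z$ have weight at least $\theta$.

In (1), the entries of $x$ above $c$ weigh less than $\theta+1$, and each shift multiplies their weight by at most $\rho$. So $E\le3$ if $\rho^3(\theta+1)\le\theta$. Also $T\ge4$ if $1+\rho+\rho^2\le\theta$. For $0.8\le\rho<1$, both inequalities hold for large $H$, because $\theta\to1/(2(1-\rho))$. Thus an arbitrarily slight recency bias gives (2) when memory is long enough. The unweighted median is symmetric and fails for every $H$.

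We turn to *common interest games*, in which one profile $s^*$, the optimum, gives every player her highest payoff. Let $R^i$ be the smallest size of any critical set of $f^i$, consecutive or not.

**Proposition 4** *The players learn the optimum of every generic $n$-player common interest game in which it is regular if and only if $R^i>n$ for all $i$.*

**Proof.** *If:* Let $A$ be the set of rest states with profile $s^*$. While $s^*$ is played, $n$ mutations cannot lower the evaluation of $s^{*i}$ below $\varphi^i(u^i(s^*))$. All other strategies are always evaluated below this level. So reaching a rest state outside $A$ takes at least $n+1$ mutations.

From any other rest state, erase each unused $s^{*i}$ and prime it with $u^i(s^*)$. At most $n$ simultaneous mutations start all these trials and lead to $A$. By Lemma 2(b), every rest state outside $A$ has weight $O(\varepsilon)$.

*Only if:* Suppose player 1 has a critical set $J$ with $|J|\le n$ and numbers $w^1<d^1$. For every other player take any continuity point $d^i$ and any $w^i<d^i$. Each player has two strategies, $Q$ and $Z$. Strategy $Q$ pays $d^i$ if everyone plays it, and distinct numbers below $w^i$ otherwise. Choose $c^i\in(w^i,d^i)$ so that no memory of $Q$ is evaluated in $[\varphi^i(c^i),\varphi^i(d^i))$. Let $Z$ pay distinct numbers in $(c^i,d^i)$. The optimum $(Q,\dots,Q)$ is regular.

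In a rest state either everyone plays $Q$ or everyone plays $Z$. Let $A$ be the set of rest states of the second kind. There, each player evaluates $Q$ below every possible memory of $Z$. She cannot choose $Q$ until one of her own entries mutates, so reaching a rest state outside $A$ takes $n$ mutations.

From a rest state of the first kind, mutate the entries in $J$ of player 1's strategy $Q$. She then plays $Z$ for good, and play comes to rest in $A$. Lemma 2(b) with $k=l=n$ gives $\mu^*(A)>0$. ∎

**Corollary 1** *Consider generic $n$-player games, $n\ge2$. Monotonic rules under which the players learn the following outcomes exist exactly for the memory sizes shown.*

| Outcome to be learned | Memory size |
|---|---|
| The equilibrium of every uniformly dominance solvable game | $H\ge4$ |
| The equilibrium of every dominance solvable game | $H\ge4$ |
| The optimum of every common interest game | $H\ge n+1$ |
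| All of these, with the same rules | $H\ge n+2$ |

**Proof.** Under $g$ and under the maximum rule, all equilibria are regular. The first two rows follow from Propositions 2 and 3. The third follows from Proposition 4, since $R^i\le H$ with equality for the maximum rule. (Sufficiency in this row is the result of Huck and Sarin.)

For the last row, $g$ has $R=H-1$, so it works when $H\ge n+2$. If $H=n+1$, Proposition 4 requires $R^i=H$ for all $i$. In the notation of the proof of Proposition 3, every word containing a one is then high. The shifts of $10^{H-1}$ give $E^i=H$, so (2) fails. ∎

## 6 Discussion

Two further improvements might be hoped for. Neither is possible, whatever the rules and the memory size.

The first is to replace "some SLME" by "every SLME" in Proposition 1. Dominated strategies are known to survive under many evolutionary dynamics when play cycles (Hofbauer and Sandholm 2011). In the present model one game does this for all rules.

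| | $b_1$ | $b_2$ | $b_3$ |
|---|---|---|---|
| $a_1$ | 5, 9 | 7, 6 | 8, 4 |
| $a_2$ | 6, 3 | 4, 7 | 9, 5 |
| $a_3$ | 1, 8 | 2, 2 | 3, 1 |

Here $b_3$ is dominated by $b_2$. It is even uniformly dominated once the uniformly dominated strategy $a_3$ has been removed.

**Proposition 5** *In this game, $(a_2,b_3)$ is an SLME for all monotonic rules and all $H$.*

**Proof.** By Lemma 2(a), it suffices to reach this profile under $K$ from every rest state. By the proof of Proposition 1, we can reach a rest state confined to $\{a_1,a_2\}\times\{b_1,b_2\}$. The maxmin payoffs there are 5 and 6, so its profile is $(a_1,b_1)$ or $(a_1,b_2)$. In the latter case erase $a_2$ and $b_1$, prime $b_1$ with 9, and start a trial. Play comes to rest at $(a_1,b_1)$.

Now erase $a_2$ and $b_2$, and change the memory of $b_3$ to the constant 5. Prime $a_2$ with 6 and start a trial. Player 1 keeps $a_2$, which pays at least 6 against $b_1$ and $b_3$. Player 2 keeps $b_1$ until its evaluation falls below $\varphi^2(5)$. She then moves to $b_3$ and receives 5 from then on. ∎

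The second improvement is to allow domination by mixed strategies. With three or more players, even existence is then lost.

**Proposition 6** *Fix $n$, $H$ and the players' monotonic rules. There is a generic game in which a single profile survives iterated strict dominance by mixed strategies, and the players do not learn it. If $n\ge3$, this profile is not an SLME.*

**Proof.** Every player has strategies $Q,P,Z$. Players 1 and 2 also have $G$. Player $i$'s payoffs are approximately as follows.

| | Some opponent plays $Z$ | None plays $Z$, some opponent plays $G$ | Otherwise |
|---|---|---|---|
| $Q$ | 2 | 8 | 6 |
| $G$ | 1 | 7 | 1 |
| $P$ | $z+\eta$ | $z-\eta^2$ | $z-\eta^2$ |
| $Z$ | $z$ | $z$ | $z$ |

First perturb the payoffs of $Q$ and $G$ by less than $1/10$ to make them distinct. These strategies have finitely many memories. So, for each player separately, we can choose $z$ and a small $\eta>0$ such that $[z-2\eta,z+2\eta]\subset(3,4)$ and none of these memories is evaluated in the *window* $[\varphi^i(z-2\eta),\varphi^i(z+2\eta)]$. Then perturb the payoffs of $P$ and $Z$ by less than $\eta^3$ to make the game generic. All memories of $P$ and $Z$ are evaluated inside the window.

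Strategy $Q$ dominates $G$. For small $\eta$, the mixture with weight $\eta/4$ on $Q$ and the rest on $P$ dominates $Z$. Once $Z$ is removed, $Q$ dominates $P$. Only $(Q,\dots,Q)$ survives.

In a rest state every player earns at least the lowest payoff of $Z$. So if someone plays $Z$, nobody plays $Q$ or $G$. If nobody plays $Z$, the profile is $(Q,\dots,Q)$ or $(G,G,Q,\dots,Q)$.

Let $A$ be the set of rest states with profile in $\{P,Z\}^n$. There, every player evaluates $Q$ and $G$ below the window, and cannot choose them until one of her own entries mutates. Reaching a rest state outside $A$ therefore takes $n$ mutations.

From a rest state with profile $(G,G,Q,\dots,Q)$, erase $Q$ for players 1 and 2. Prime player 1's $Q$ with its payoff against the current profile, which is about 8, and start a trial. While player 2 keeps $G$, everyone else keeps $Q$, and she receives about 1. Within $H$ periods she evaluates both $G$ and $Q$ below the window, so play comes to rest in $A$. By Lemma 2(b), these rest states have weight $O(\varepsilon^{n-1}\mu^\varepsilon(A))$.

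From a rest state with profile $(Q,\dots,Q)$, erase $G$ for players 1 and 2, and prime it with their payoffs at $(G,G,Q,\dots,Q)$. Two simultaneous mutations lead to a rest state with that profile. By Lemma 2(b) with $k=1$ and $l=2$, the rest states with profile $(Q,\dots,Q)$ have weight $O(\varepsilon^{n-2}\mu^\varepsilon(A))$.

Hence $\mu^*(A)>0$ if $n=2$, and $\mu^*(A)=1$ if $n\ge3$. ∎

## 7 Conclusion

In a generic dominance solvable game, players with limited memory always spend a positive share of the long run at the equilibrium. For regular equilibria, that share is guaranteed to be one exactly when each player's mistaken trials end before any opponent loses patience. This requires four remembered payoffs per strategy, and longer memories do not help players who average or who ignore the order of their experience. For those players our lower bound is a worst case over games. We have not determined the frequency of the equilibrium in a given game.
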